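# Counters, Rounds and Space: Tight Bounds for Term-wise Frequency Queries on Linear Sketches

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the federated learning-to-rank framework of Wang, Tong, Shi and Xu, a party estimates the total count of $l$ query terms by requesting, for each term, a few counters of another party's sketch. The stated error does not depend on the document's $k$ most frequent terms, and the stated number of counters per term does not depend on $l$. We determine what such a guarantee costs. For linear sketches with $m$ counters and protocols that look up each term separately in $r$ rounds, the optimal number of counters requested is**
$$\Theta\Big(l+\frac{l\,\log^{(r)}l}{\log(m/k)}\Big),$$
**where $\log^{(r)}$ is the $r$-fold logarithm. This holds for $l\le\sqrt k$, $r\le\log k$, $Cr^2k\le m\le k^2$ and a vocabulary of at least $100kl$ terms. The lower bound covers every matrix and every estimator. It uses inputs of unbounded magnitude, which can be integer counts when the matrix is rational. The matching sketch uses real-valued counters and fully random hashing, and it gives the document pure differential privacy.**

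## I. Introduction

Ranking features such as term frequency (TF) combine a query with a document. In cross-silo federated learning to rank, these may belong to different parties. Wang et al. [1] let the owner keep a Count Sketch [2] of width $w$ for each document. For each query term, the querier sends counter addresses and receives noisy values. Theorem 3 of [1] states that a constant number of rows estimates the total count of $l$ terms, with constant probability, to within
$$O\Big(\sqrt{l\,\big(F_2^{Res}/w+1/\epsilon^2\big)}\Big).\tag{1}$$
Here $\epsilon$ is the privacy parameter, and $F_2^{Res}$ is the sum of the squared counts outside the roughly $w/8$ most frequent terms. For skewed text, this residual is far smaller than the full second moment.

For a single term, (1) follows by discarding the event that a frequent term collides with the queried one. That event has constant probability for each term, so it cannot be discarded for $l$ terms at once. One may hope that another estimator or another linear sketch avoids the difficulty. We show that, over all documents, it is unavoidable, and we determine how much extra space or interaction helps.

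Our contributions are as follows.

- **A lower bound for all linear sketches** (Theorem 1). Suppose that terms are looked up separately in $r$ rounds, and that the error is bounded on all $k$-sparse inputs, however large their entries. In the parameter range of the abstract, each term then costs $\Omega(1+\log^{(r)}l/\log(m/k))$ counters on average. In particular, one round, $O(w)$ counters and $O(1)$ requests per term cannot give (1) for all documents.
- **A matching private sketch** (Theorems 2 and 3). With real-valued counters and fully random hashing, the Cascaded Filter Sketch (CF-Sketch) attains (1) at this cost. For $l\le k$, it needs only $O(k\log^*l)$ counters and $\log^*l$ rounds to bring the average cost per term down to a constant.

Sec. II discusses earlier work and Sec. III fixes the model. Sec. IV proves the lower bound, Sec. V presents the sketch, and Sec. VI concludes.

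## II. Related Work

Four lines of research bear on our results.

**Sketches with Residual Error.** Residual bounds for point queries go back to [2], [3] and were sharpened by Minton and Price [4]. Making them hold for $l$ terms at once takes $O(\log l)$ rows of width $O(k)$. With a constant number of rows, Larsen, Pagh and Tětek [5] bound the variance, and Bulánek et al. [6] bound the correlation between errors. Both bounds use norms of the whole vector. Price's set query sketch [7] measures error against all the mass outside the queried set. Price and Woodruff [8] trade measurements against the approximation factor in sparse recovery. These works do not give lower bounds on how many counters a query reads.

**Probes and Rounds.** Bounds with the logarithm of the space overhead in the denominator are familiar from cell sampling [9]. Larsen, Nelson and Nguyen [10] bound the update time of nonadaptive turnstile algorithms. Iterated logarithms govern the round–communication trade-offs for sparse disjointness [11] and equality [12], and our cascade follows the pattern of those protocols. In our setting the owner can only return stored linear forms, and the obstruction is linear-algebraic. We know of no earlier trade-off between rounds and probes for linear sketches. Lemma 2 is a version of the decomposition used in code sparsification [13].

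**Private Sketches.** Pagh and Thorup [14] and Zhao et al. [15] add Gaussian noise to the stored counters. We also perturb the sketch once, using Laplace noise. The ALP mechanism [16] is a purely private representation of sparse vectors. It is not linear, so our lower bound does not apply to it.

**Adaptive Filtering.** Our decoder is a regularized Capon filter [17]. We analyze it by multiplying the learned filter with an ideal one, an idea used by Harchaoui et al. [18]. Estimating the residual by subsampling follows Nakos and Song [19].

## III. Problem Statement

### A. Sketches

The vocabulary $\mathcal T$ has $N$ terms. An input is a vector $x\in\mathbb R^{\mathcal T}$, and a *document* is an input with nonnegative integer entries. Let $\mathrm{Res}_k(x)$ be the sum of $x_u^2$ outside the $k$ entries of largest magnitude.

We write $\log y=\max(1,\ln y)$. Its $r$-fold iterate is $\log^{(r)}$, and $\log^*l$ is the least $r\ge1$ with $\log^{(r)}l=1$. The letters $c,C$ denote positive absolute constants that may change from line to line.

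**Definition 1** (Linear Sketch)**.** *A linear sketch with $m$ counters stores $Ax$, for a random matrix $A\in\mathbb R^{m\times\mathcal T}$. Noise may be added to the stored or the returned values. The matrix and the noise are independent of $x$.*

A sketch is $\epsilon$-differentially private ($\epsilon$-DP) if, for every $A$ and all $x,x'$ with $\|x-x'\|_1\le1$, the probability of any event about the noisy counters changes by a factor of at most $e^\epsilon$.

### B. The Multi-term TF Query

The querier holds a set $Q$ of $l$ terms and wants to estimate $\sum_{t\in Q}x_t$.

**Definition 2** (Term-wise Protocol)**.** *For each $t\in Q$, the querier runs a* lookup *of $r$ rounds. In each round it requests a set of counters and receives their values. The request may depend on $t$, on $A$, on the querier's randomness, and on earlier answers in the same lookup. It does not depend on the other terms of $Q$. The output is an arbitrary measurable function of $Q$ and everything the querier has seen.*

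The lookups run in parallel. The protocol of [1] is term-wise with $r=1$.

**Definition 3** (Cost and Error)**.** *A protocol has cost $D$ and error $E$ on $x$ if, for every $Q$ of size $l$, two things hold together with probability at least $2/3$: the numbers of counters requested by the lookups sum to at most $D$, and the output is within $E$ of $\sum_{t\in Q}x_t$.*

Throughout, $\gamma=m/k$ denotes the space overhead.

## IV. A Lower Bound for Cross-Party Term Frequency Queries

A residual guarantee keeps the error bounded on $k$-sparse inputs, and this is all that we use. The hard input has many entries of very different magnitudes. In each round, the larger entries may happen to mask everything that a lookup reads. The lookup then learns nothing about the smaller entries, which remain available to mask its next round.

### A. Preliminaries

Fix a matrix $A$ and a sequence $u=(u_1,\dots,u_n)$ of terms. Regard the rows of $A$ as functions on $\mathcal T$. For a set $P$ of counters, let $A_P$ be the corresponding submatrix, and define
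$$U_j^P=\{f\in\mathrm{rowspan}(A_P):f(u_1)=\dots=f(u_j)=0\}.$$
Let $Z_j^P\subseteq\mathcal T$ be the common zero set of $U_j^P$. Equivalently, $t\in Z_j^P$ when column $t$ of $A_P$ lies in the span of columns $u_1,\dots,u_j$. This set grows with $j$ and shrinks as $P$ grows.

A term is *hidden* from $P$ if it lies in $Z_n^P$. Position $j$ is a *pivot* for $P$ if $u_j\notin Z_{j-1}^P$, so there are at most $|P|$ pivots. The *$P$-skeleton* of $u$ is the list of pairs $(j,u_j)$ over the pivots.

The $P$-skeleton determines every $Z_j^P$, and it determines the $P'$-skeleton for each $P'\subseteq P$. The sequences with a given $P$-skeleton form a product set, in which each non-pivot $u_j$ ranges over $Z_{j-1}^P$.

### B. The Hard Inputs

Let $n=k-l-1$, and let $\Lambda$ be an integer tending to infinity. Draw the following independently:

- terms $u_1,\dots,u_n$ and $t_1,\dots,t_{l+1}$, uniformly from $\mathcal T$;
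- values $X_j$, uniformly from $(0,\Lambda^{2n+3-j}]$;
- values $Y_i$, uniformly from $(0,\Lambda^{n+2}]$.

With $\mathbf e_u$ the unit vector of term $u$, set
$$x=\sum_{j\le n}X_j\mathbf e_{u_j}+\sum_{i\le l+1}Y_i\mathbf e_{t_i},\qquad x^\circ=x-Y_{l+1}\mathbf e_{t_{l+1}}.$$
Both vectors are $k$-sparse. The query is $\{t_1,\dots,t_l\}$. The extra term $t_{l+1}$ serves only the analysis.

If the matrix is always rational, we can use documents instead. Let $\Lambda$ run through the factorials, restrict $X_j$ to multiples of $\Lambda^j$, and restrict $Y_i$ to multiples of $\Lambda^{n+1}$.

### C. Theoretical Analysis on Communication Cost

**Lemma 1.** *Fix $A$, $P$ and all the terms. Obtain $x'$ from $x$ by deleting any summands that belong to non-pivot positions or to terms $t_i$ hidden from $P$. Then the total variation distance between $(A_Px,Y)$ and $(A_Px',Y)$ tends to $0$ as $\Lambda\to\infty$. The same holds for $x^\circ$.*

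*Proof.* Condition on $Y$ and on the non-pivot values. Each deleted column of $A_P$ is a fixed combination of pivot columns of larger scale. The deletion therefore has the same effect as translating each pivot value $X_j$ by an $O(1/\Lambda)$ fraction of its range. In the rational case, the translation is a multiple of $\Lambda^j$ once $\Lambda$ is divisible by the denominators of the coefficients. Such translations change the uniform law by $O(1/\Lambda)$. □

**Lemma 2.** *Every $Z\subseteq\mathcal T$ has a subset $Z^*$, its* core*, with $|Z\setminus Z^*|\le N/8$ and the following property. Each $d$-dimensional subspace of the row space of $A$ restricted to $Z^*$ has support of size at least $dN/(8m)$.*

*Proof.* While some subspace violates the property, delete its support. This removes fewer than $dN/(8m)$ terms and lowers the dimension of the restricted row space by at least $d$. That dimension is initially at most $m$. □

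**Theorem 1.** *Let $l\le k/4$, $m\ge k$ and $N\ge100kl$. Suppose that a term-wise $r$-round protocol has cost $D$ and a fixed finite error $E$ on every nonnegative $k$-sparse input. Then*
$$D\ge c\,\min\Big\{\frac{k}{r\log\gamma},\ \ l+\frac{l\,\log^{(r)}l}{\log(r\gamma)}\Big\}.$$
*If $A$ is always rational, the hypothesis is needed only for $k$-sparse documents.*

*Proof.* Assume that $D\le c_0k/(r\log\gamma)$ for a small constant $c_0$, and put $p=D/l$.

**Step 1: Fixing the randomness.** With probability at least $1-kl/N\ge0.99$, the terms $t_1,\dots,t_l$ differ from each other and from all the $u_j$. Call a run on $x^\circ$ *successful* if this holds and the cost and error bounds are met. For every $\Lambda$, success has probability at least $0.66$.

By the reverse Fatou lemma, we can fix the matrix, the noise and the querier's randomness so that the success probability tends to a limit of at least $0.66$ along some sequence $\Lambda\to\infty$. The lookups are now deterministic. The terms and the requested sets take finitely many values, so we may pass to a subsequence along which their joint laws converge, under both $x$ and $x^\circ$. Write $\Pr$ and $\Pr^\circ$ for the two limits.

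Let $P_0$ be the set of counters requested for $t_1,\dots,t_l$. Let $P_a$ also include those requested for $t_{l+1}$ in its first $a$ rounds.

**Step 2: A successful run has no hidden term.** Fix terms without collisions, and a set $P$ from which some $t_i$ with $i\le l$ is hidden. The event $P_0=P$, and the output on that event, are determined by $A_Px^\circ$. By Lemma 1, we may delete $Y_i\mathbf e_{t_i}$ from this vector at a cost of $o(1)$ in probability. The output then does not depend on $Y_i$, while the correct answer is $Y_1+\dots+Y_l$. So the probability that $P_0=P$ and the output is accurate is $o(1)$.

Let $\mathcal G$ be the event that $t_1,\dots,t_l$ request at most $D$ counters in total and none of them is hidden from $P_0$. Summing over the finitely many $P$ gives $\Pr^\circ[\mathcal G]\ge0.66$. Every term is hidden from the empty set, so $D\ge1$. Hence $k\ge r/c_0$.

**Step 3: The extra term is often in the core.** Let $b=\lfloor n/(2r)\rfloor$ and $j_a=(r+a)b$. Then $b\ge k/(8r)\ge4D$ and $j_r\le n$.

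Consider a fixed $P$ with $|P|\le D$. As long as $|Z_j^P|<N/2$, the next position is a pivot with probability above $1/2$. There are at most $D\le j_0/4$ pivots, so Hoeffding's inequality bounds the probability of $|Z_{j_0}^P|<N/2$ by $e^{-j_0/8}\le e^{-k/64}$. There are at most $(em/D)^D$ such sets $P$. For small $c_0$, a union bound shows that all of them satisfy $|Z_{j_0}^P|\ge N/2$, except with probability $0.01$.

Fix a rule for choosing cores, and let $Z^*$ be the core of $Z_{j_0}^{P_0}$. Define $\mathcal E_0=\mathcal G\cap\{t_{l+1}\in Z^*\}$. On this event $t_{l+1}$ is hidden from $P_0$, so Lemma 1 gives $\Pr[\mathcal E_0]=\Pr^\circ[\mathcal E_0]$. Under $\Pr^\circ$, the term $t_{l+1}$ is independent of $\mathcal G$ and $Z^*$. Therefore
$$\Pr[\mathcal E_0]\ge0.65\cdot\tfrac38\ge\tfrac15.\tag{2}$$

**Step 4: Two symmetry bounds.** Under $\Pr$, the $l+1$ lookups are exchangeable. Call an index $i$ *special* if both of the following hold:

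- $t_i$ is hidden from $P_r$;
- no $t_{i'}$ with $i'\ne i$ is hidden from the counters requested by the lookups other than the $i$-th.

A term hidden from $P_r$ is hidden from every subset of $P_r$. So at most one index is special, and
$$\Pr[\mathcal G\text{ and }t_{l+1}\text{ is hidden from }P_r]\le\frac1{l+1}.\tag{3}$$
Next, if some $l$ of the lookups request at most $D$ counters in total, then at most $D/s+1$ of all the lookups request more than $s$. Hence
$$\Pr[\mathcal G\text{ and }t_{l+1}\text{ requests more than }s\text{ counters}]\le\frac ps+\frac1l.\tag{4}$$

**Step 5: Masking one round.** Let $s_1,\dots,s_r\le D$ be thresholds, chosen in Step 6. Define
$$\mathcal E_a'=\mathcal E_{a-1}\cap\{t_{l+1}\text{ requests at most }s_a\text{ counters in rounds }1,\dots,a\},$$
$$\mathcal E_a=\mathcal E_a'\cap\{Z^*\subseteq Z_{j_a}^{P_a}\}.$$
With $\Gamma=384r\gamma$, we claim that
$$\Pr[\mathcal E_a]\ge\Gamma^{-s_a}\Pr[\mathcal E_a'].\tag{5}$$

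Condition on $t_1,\dots,t_{l+1}$, on all requests of the first $l$ lookups, on the first $a$ requests of the last lookup, and on the $P_{a-1}$-skeleton. These data determine $Z^*$, $P_a$ and whether $\mathcal E_a'$ holds. Suppose that it holds.

Whether these particular requests are made depends only on the values of the counters in $P_{a-1}$. By Lemma 1, their limiting probability depends on $u$ only through its $P_{a-1}$-skeleton. So the non-pivot terms $u_j$ are conditionally independent and uniform on $Z_{j-1}^{P_{a-1}}$. For $j>j_{a-1}$, this set contains $Z^*$. Since $|P_{a-1}|\le2D$, the block $(j_{a-1},j_a]$ has at least $g=\lceil b/2\rceil$ non-pivot positions.

Let $d_j$ be the dimension of $U_j^{P_a}$ restricted to $Z^*$. It is nonincreasing in $j$, and $\mathcal E_a$ holds when $d_{j_a}=0$. At $j=j_{a-1}$, the subspace $U_j^{P_{a-1}}$ vanishes on $Z^*$ and has codimension at most $s_a$ in $U_j^{P_a}$. So $d_j$ starts the block at some value $d\le s_a\le g/2$.

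The dimension drops whenever $u_j$ lies both in $Z^*$ and in the support of $U_{j-1}^{P_a}$. By Lemma 2, at a non-pivot position this has probability at least $\beta d_{j-1}$, where $\beta=1/(8m)$. By monotone coupling, the dimension reaches $0$ with at least the probability of collecting $d$ given coupons, each of probability $\beta$, in $g$ draws. Requiring each coupon to appear exactly once, and using $g\beta\le1/8$, gives the lower bound
$$(g/2)^d\beta^d(1-d\beta)^g\ge(g\beta/3)^d\ge\Gamma^{-s_a}.$$
This proves (5).

**Step 6: Iterating.** Put $J=1+4p\ln\Gamma$, $y_0=5$ and $y_a=\exp(Jy_{a-1})$. Suppose that $y_r\le l/4$, and take $s_a=4py_{a-1}\le D$.

If $\Pr[\mathcal E_{a-1}]\ge1/y_{a-1}$, then (4) gives $\Pr[\mathcal E_a']\ge1/(2y_{a-1})$, and (5) gives $\Pr[\mathcal E_a]\ge1/y_a$. Starting from (2), we obtain $\Pr[\mathcal E_r]\ge4/l$. On $\mathcal E_r$ we have $t_{l+1}\in Z^*\subseteq Z_n^{P_r}$, which contradicts (3).

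Hence $y_r>l/4$. The numbers $v_a=4Jy_a$ satisfy $v_a\le\exp(v_{a-1})$ and $v_r>l$. It follows that
$$\log^{(r)}l\le v_0=20+80p\ln\Gamma.\tag{6}$$

Finally, if $\mathcal E_0$ holds and $t_{l+1}$ requests nothing, then $t_{l+1}$ is hidden from $P_r$. Combining (2), (3) and (4) with $s=1/2$ gives $1/5\le2p+2/l$. Together with $p\ge1/l$, this yields $p\ge1/20$. Then (6) gives $\log^{(r)}l\le480p\ln\Gamma$. These two bounds on $p$ prove the theorem. □

**Remarks.** For the protocol of [1] with $z$ rows, take $r=1$, $m=zw$, $D=zl$ and $k=\lfloor w/8\rfloor-1$. For $l\le\sqrt w$ and a large vocabulary, (1) can hold for all documents only if $z\log z=\Omega(\log l)$, whatever estimator is used. The hard documents have very large counts and do not follow the Zipf law that [1] invokes. Theorem 1 makes no claim about documents restricted to that law.

## V. Efficient Multi-term Term Frequency Query

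### A. The Naive Solution

A Count Sketch with $O(\log l)$ rows of width $O(k)$ makes a failure on any of the $l$ terms unlikely. It pays a factor $\log l$ in both space and requests.

We remove these two costs separately. To save space, we replace each counter by a bucket of $O(\mu)$ counters that can cancel up to $\mu$ frequent terms without identifying them. To save requests, a lookup starts with small buckets and moves to larger ones only when a test fails.

### B. CF-Sketch

**Buckets.** For a capacity $\mu$, let $n=C_0\mu$, where $C_0$ is a large even constant. Let $M=105n$ and $\omega_j=2\pi j/M$ for $0\le j<M$. Write $\mathcal P_d$ for the real trigonometric polynomials of degree at most $d$. For $f\in\mathcal P_{35n}$, let $\|f\|^2=\sum_jf(\omega_j)^2$, which is $M$ times the mean of $f^2$ over the circle.

An orthonormal basis $(e_i)$ of $\mathcal P_{3n}$ satisfies $\sum_ie_i^2=(6n+1)/M\le1$. So $\|\psi\|_\infty\le\|\psi\|$ on $\mathcal P_{3n}$. Let $\Delta\in\mathcal P_n$ be the Dirichlet kernel, normalized so that $\Delta(0)=1$. Then $|\Delta|\le1$, the mean of $\Delta^2$ is $1/(2n+1)$, and $\|\Delta\|\le C$.

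Let $F_d\ge0$ be the Fejér kernel, with Fourier coefficients $(1-|j|/d)_+$. Let $K=(2F_{70n}-F_{35n})/M$ be the de la Vallée Poussin kernel. Averaging over the grid is exact for degrees below $M$, so
$$\sum_jf(\omega_j)K(\theta-\omega_j)=f(\theta)\quad(f\in\mathcal P_{35n}),\qquad\sum_j|K(\theta-\omega_j)|\le3.\tag{7}$$

**Tables.** A table has $B$ buckets. It gives each term $u$ a uniform bucket $h(u)$, a uniform angle $\theta_u$, and 13 multipliers, all independently. The multipliers are a random sign $\xi_u$ and six pairs $(g_u^a,s_u^a)$, $0\le a\le5$. Here $g_u^a$ is uniform on $[-1,1]$ and $s_u^a$ is a random sign.

For each of the 13 multiplier types $\alpha$, each bucket stores $M$ counters
$$Y_j^\alpha=\sum_{u\text{ in the bucket}}\alpha_ux_uK(\theta_u-\omega_j)+N_j^\alpha.$$
The $N_j^\alpha$ are independent Laplace variables of variance $\nu^2$. By (7), a querier who holds these counters can compute, for any $f\in\mathcal P_{35n}$,
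$$Y^\alpha[f]:=\sum_jf(\omega_j)Y_j^\alpha=\sum_{u\text{ in the bucket}}\alpha_ux_uf(\theta_u)+\sum_jf(\omega_j)N_j^\alpha.$$

**Initialize.** Put $k'=10^5k$ and $\gamma'=\gamma/(C_1r)$. Let $L_i=\log^{(r+1-i)}l$, so that $L_{r+1}=l$ and $L_{i+1}\le e^{L_i}$. The sketch has $r$ levels. Level $i$ consists of 128 independent tables with
$$\mu_i=\Big\lceil\frac{C_2L_i}{\ln(\gamma'/e)}\Big\rceil,\qquad B_i=\Big\lceil\frac{\gamma'k'}{\mu_i}\Big\rceil,\qquad\eta_i=(e/\gamma')^{\mu_i}.$$
Its noise has Laplace scale $4992\cdot2^{i+1}/\epsilon$ and variance $\nu_i^2$.

There is also one *calibration counter*,
$$y=\sum_ub_ug_ux_u+\mathrm{Lap}(2/\epsilon).$$
Here the $b_u$ are Bernoulli with mean $1/(100k)$, the $g_u$ are uniform on $[-1,1]$, and all are independent. We write $v=C_3y^2$. The constants $C_0,\dots,C_3$ are fixed in the analysis.

**Update and Delete.** A change to $x_u$ is applied linearly to the calibration counter and to the bucket of $u$ in each table.

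**Query.** In the bucket of a queried term $t$, define
$$Z^a[f]=Y^{g^a}[f]-g_t^as_t^a\,Y^{s^a}[f].$$
The contribution of $x_t$ cancels, so $Z^a[f]$ measures only the interference that the filter $f$ lets through. Algorithm 1 learns a filter from $Z^0$, using
$$R(\psi)^2=\sum_iZ^0[\psi e_i]^2.$$
It tests the filter on $Z^1,\dots,Z^5$ and reads the answer from $Y^\xi$.

**Algorithm 1: CF-Sketch: Lookup of term $t$**

For $i=1,\dots,r$:

1. Request bucket $h(t)$ from each table of level $i$. If $i=1$, also request $y$. Set $\rho=v+\nu_i^2$.
2. In each table, find the $\psi\in\mathcal P_{3n}$ that minimizes $R(\psi)^2+\rho\|\psi\|^2$ subject to $\psi(\theta_t)=1$.
3. In each table, let $W(\theta)=\Delta(\theta-\theta_t)^{32}$, $f=\psi W$ and $S=\max_{1\le a\le5}|Z^a[f]|$.
4. Select the table with the smallest $S$. If $S^2\le\rho/\eta_i$, *accept*: return $\xi_tY^\xi[f]$ and stop.

If no level accepts, return $0$.

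The protocol outputs the sum of the $l$ returned values. Step 2 is a least-squares problem in $O(\mu_i)$ unknowns.

### C. Theoretical Analysis on Privacy and Accuracy Loss

*1) Guarantees on Privacy:*

**Theorem 2.** *CF-Sketch is $\epsilon$-DP, however many lookups are made.*

*Proof.* By (7), each level has $\ell_1$-sensitivity at most $3\cdot13\cdot128=4992$. The calibration counter has sensitivity at most $1$. The Laplace mechanism [20] and composition give a total budget of $\epsilon/2+\sum_i\epsilon2^{-i-1}\le\epsilon$. Lookups only post-process the stored counters. □

*2) Guarantees on Accuracy Loss:* We use one external fact. A sum of independent uniform and Laplace variables has a log-concave density, and a log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$ [21, Sec. 5]. We call this the *density bound*.

**Lemma 3.** *For a suitable $C_3$, with probability at least $0.95$,*
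$$\mathrm{Res}_{k'}(x)/k+\epsilon^{-2}\le v\le C\big(\mathrm{Res}_k(x)/k+\epsilon^{-2}\big).$$

*Proof.* With probability at least $0.99$, none of the $k$ largest entries is sampled. Markov's inequality for the rest of $y$ then gives the upper bound, with a further failure probability of $0.01$.

For the lower bound, let $\tau$ be the $k'$-th largest magnitude in $x$, or $0$ if $N<k'$. Put $a_u=\min(x_u^2,\tau^2)$ and $a=\sum_ua_u$. Then $a\ge k'\tau^2$ and $a\ge\mathrm{Res}_{k'}(x)$. The sum $\sum_ub_ua_u$ has mean $a/(100k)$ and variance at most $\tau^2a/(100k)$. By Chebyshev's inequality, it is at least half its mean with probability at least $0.996$. Given such $(b_u)$, the variance of $y$ is at least $a/(600k)+8/\epsilon^2$. The density bound now gives the lower bound, with a further failure probability of $0.01$. □

The next lemma supplies ideal filters. Its proof moves zeros of a fixed polynomial onto the random angles, and uses linear probing to decide which zero moves where.

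**Lemma 4.** *Given at most $\mu$ independent uniform angles, there is almost surely a $\phi\in\mathcal P_{3n}$ that vanishes at all of them and has $\phi(0)=1$. It can be chosen so that $\mathbb E\|\phi\|^{1/8}\le C$.*

*Proof.* Use the coordinate $z=n\theta/(2\pi)$, of period $n$, and let $\mathrm{sn}(z)=(n/\pi)\sin(\pi z/n)$. Let $p_u$ be the circular distance from the $u$-th point to $0$. It is uniform on $[0,n/2]$.

Insert the points one at a time into slots $1,2,\dots$. Point $u$ takes the first free slot $i_u>p_u$. Put $c_u=i_u+\frac12$ and $\delta_u=c_u-p_u$, and define
$$G(z)=\cos^2(\pi z)\prod_u\Big(1-\frac{\mathrm{sn}^2\delta_u}{\mathrm{sn}^2(z-c_u)}\Big).$$
The $c_u$ are distinct double zeros of $\cos^2(\pi z)$. Hence $G\in\mathcal P_n$ and $G(p_u)=0$.

A *run* is a maximal interval $\{a,\dots,a+q-1\}$ of occupied slots. Its $q$ points lie in $[a-1,a+q-1)$ and satisfy $\delta_u\le3q/2$. So a given interval of length $q$ is a run with probability at most
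$$\binom\mu q\Big(\frac{2q}n\Big)^q\le\tau^q,\qquad\tau=2e/C_0.\tag{8}$$
Choose $C_0$ so that $\tau\le e^{-73}$.

*Upper bound on $G$.* Fix $z$. Let $q$ be the largest length of a run that has some $c_u$ within circular distance $3q$ of $z$, or $0$ if there is no such run. Since $|\mathrm{sn}(z-c_u)|\ge(2/\pi)\,\mathrm{dist}(z,c_u)$, each factor of the product has absolute value at most
$$\max\{1,\ 3q/\mathrm{dist}(z,c_u)\}^2.$$
For the half-integer nearest to $z$, this bound times $\cos^2(\pi z)$ is at most $\max(1,9\pi^2q^2)\le e^{6q}$. The $j$-th next half-integer is at distance at least $j/2$. So the other factors contribute at most $\prod_{j\ge1}\max(1,6q/j)^2\le e^{12q}$.

Thus $|G(z)|\le e^{18q}$. By (8), each value $q\ge1$ has probability at most $7q\tau^q$. Therefore
$$\mathbb E\,G(z)^4\le C\quad\text{for every }z.\tag{9}$$

*Lower bound on $G(0)$.* We have $G(0)=\prod_u\kappa_u$, where
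$$\kappa_u=1-\frac{\mathrm{sn}^2\delta_u}{\mathrm{sn}^2c_u}=\frac{\mathrm{sn}(p_u)\,\mathrm{sn}(c_u+\delta_u)}{\mathrm{sn}^2c_u}.$$
All these arguments lie in $[0,3n/4]$, where $z/4\le\mathrm{sn}\,z\le z$. Consider a run $I$ with start $a$ and length $q$.

- If $a\ge9q$, then $\kappa_u\ge1-36q^2/a^2$ for its points. Put $H_I=36q^3e^q/a^2$.
- If $a<9q$, then $\kappa_u\ge p_u/(16c_u)\ge p_u/(160q)$. Put $H_I=\prod_u(160q/p_u)^{1/2}$, the product being over its points. For $q$ independent uniform points of $[a-1,a+q-1)$, this product has mean at most $26^q$.

In both cases, the product of $\kappa_u^{-1/2}$ over the run is at most $1+H_I$.

Now expand $\prod_{\text{runs}}(1+H_I)$. Bound it by a sum over all families of disjoint intervals and all assignments of disjoint point sets of the right sizes, requiring only that each point lie in its range $[a-1,a+q-1)$. Disjoint point sets are independent. The count in (8) then gives
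$$\mathbb E\,G(0)^{-1/2}\le\exp\Big(\sum_{q\ge1}\tau^q\Big(9q\cdot26^q+36q^3e^q\sum_{a\ge1}a^{-2}\Big)\Big)\le C.\tag{10}$$

Take $\phi=G(z)G(-z)\Delta/G(0)^2$. By (9), its numerator has expected squared norm at most $C\|\Delta\|^2\le C$. The Cauchy–Schwarz inequality and (10) give $\mathbb E\|\phi\|^{1/8}\le C$. □

From now on, fix a value of $v$ that satisfies Lemma 3. The levels are independent of it. In the next two lemmas we also fix a term $t$ and a level, and drop the level index. Note that $\rho\ge\mathrm{Res}_{k'}(x)/k'+\nu^2$. For the filter $f$ of a table, define its *interference*
$$V=\sum_{u\ne t,\ h(u)=h(t)}x_u^2f(\theta_u)^2+\nu^2\|f\|^2.$$

**Lemma 5.** *In each table, $\Pr[V>\lambda\rho]\le C\lambda^{-1/64}+\eta$ for all $\lambda>0$.*

*Proof.* Rescale so that $\rho=1$. Call a term other than $t$ *heavy* if it is among the $k'$ largest in magnitude, and *light* otherwise. Let $H$ be the set of heavy terms in the bucket of $t$. Then $\Pr[|H|>\mu]\le\binom{k'}\mu B^{-\mu}\le\eta$. Condition on a set $H$ with $|H|\le\mu$. It suffices to show that $\mathbb EV^{1/64}\le C$.

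Let $\zeta_u=g_u^0-g_t^0s_t^0s_u^0$, and write
$$Z^0[\varphi]=\sum_{u\in H}\zeta_ux_u\varphi(\theta_u)+\tilde Z[\varphi].$$
Here $\tilde Z$ collects the light terms and the noise. It is independent of the angles of $H\cup\{t\}$, and its summands are uncorrelated. Since $BM\ge k'$, every fixed $\varphi\in\mathcal P_{35n}$ satisfies
$$\mathbb E\tilde Z[\varphi]^2\le2\Big(\frac{\mathrm{Res}_{k'}(x)}{BM}+\nu^2\Big)\|\varphi\|^2\le2\|\varphi\|^2.$$
Define $\tilde R$ from $\tilde Z$ as $R$ is defined from $Z^0$. Since $\sum_ie_i^2\le1$, we get $\mathbb E\tilde R(\varphi)^2\le2\|\varphi\|^2$ for $\varphi\in\mathcal P_{3n}$.

For each $u\in H\cup\{t\}$, a rotation of Lemma 4 gives a polynomial $\phi_u$ that equals $1$ at $\theta_u$ and vanishes at the angles of $H\setminus\{u\}$. Put $X_u=\|\phi_u\|+\tilde R(\phi_u)$. By Jensen's inequality and Lemma 4,
$$\mathbb E[X_u^{1/8}\mid\theta_u,\theta_t]\le C.\tag{11}$$

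The polynomial $\phi_t$ is feasible in Step 2 of Algorithm 1, and $R(\phi_t)=\tilde R(\phi_t)$. So the minimizer satisfies $R(\psi)\le X_t$ and $\|\psi\|\le X_t$. For $u\in H$, evaluating on the product $\psi\phi_u$ isolates term $u$:
$$|\zeta_ux_u\psi(\theta_u)|=\big|Z^0[\psi\phi_u]-\tilde Z[\psi\phi_u]\big|\le R(\psi)\|\phi_u\|+\tilde R(\phi_u)\|\psi\|\le X_tX_u.$$
For the light terms and the noise, use $\|\psi\|_\infty\le X_t$. We obtain $\sqrt V\le X_t\Sigma$, where
$$\Sigma=\Big(\sum_{u\text{ light},\ h(u)=h(t)}x_u^2W(\theta_u)^2+\nu^2\|W\|^2\Big)^{1/2}+\sum_{u\in H}\frac{|W(\theta_u)|\,X_u}{|\zeta_u|}.$$

The first summand has second moment at most $\|\Delta\|^2\le C$. Each $\zeta_u$ is independent of the angles and has density at most $1/2$, so $\mathbb E|\zeta_u|^{-1/8}\le C$. Subadditivity of the power $1/16$, the Cauchy–Schwarz inequality and (11) give
$$\mathbb E\Sigma^{1/16}\le C+C\sum_{u\in H}\mathbb E\,\Delta(\theta_u-\theta_t)^2\le C+\frac{C\mu}{2n+1}\le C.$$
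Hence $\mathbb EV^{1/64}\le\big(\mathbb EX_t^{1/16}\cdot\mathbb E\Sigma^{1/16}\big)^{1/2}\le C$. □

**Lemma 6.** *A level rejects with probability at most $C\eta$. The interference $V_{sel}$ of the selected table satisfies $\mathbb E[V_{sel}\mathbf 1_{accept}]\le C\rho$.*

*Proof.* Let $V_*$ be the least interference among the 128 independent tables. Lemma 5 gives $\Pr[V_*>\lambda\rho]\le C\lambda^{-2}+C\eta$. Integrating this tail over $0<\lambda\le1/\eta$ gives
$$\mathbb E\min(V_*,\rho/\eta)\le C\rho.\tag{12}$$

Condition on the buckets, the angles, and the multipliers and noise of pair $0$. This fixes every filter and every $V$. In each table, $Z^1[f],\dots,Z^5[f]$ are then independent.

Given $g_t^as_t^a$, the variable $Z^a[f]$ is a weighted sum of independent signs, uniform variables and Laplace variables, with variance at most $2V$. Hence $\mathbb ES^4\le CV^2$. It also contains the summand $Y^{g^a}[f]-g_t^ax_t$, which is independent of the rest and has variance at least $V/3$. The density bound gives $\Pr[S\le\tau\sqrt V]\le(4\tau)^5$ for all $\tau>0$. So the maximum $\Theta$ of $\sqrt V/S$ over the tables satisfies $\mathbb E\Theta^4\le C$.

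Let $S_*$ be the score of a table that attains $V_*$. Rejection implies $S_*^2>\rho/\eta$, which has conditional probability at most $C(\eta/\rho)\min(V_*,\rho/\eta)$. Moreover,
$$V_{sel}\mathbf 1_{accept}\le\Theta^2\min(S_*^2,\rho/\eta).$$
By the Cauchy–Schwarz inequality, the right side has conditional mean at most $C\min(V_*,\rho/\eta)$. Both claims now follow from (12). □

**Theorem 3.** *Let $l\le k$, $m\ge Crk$ and $0<\epsilon<\infty$. With fully random hashing, CF-Sketch has at most $m$ real-valued counters. On every $x\in\mathbb R^{\mathcal T}$, its term-wise $r$-round protocol has cost and error*
$$D\le C\Big(l+\frac{l\,\log^{(r)}l}{\log(\gamma/r)}\Big),\qquad E\le C\sqrt{l\,\Big(\frac{\mathrm{Res}_k(x)}k+\frac1{\epsilon^2}\Big)}.$$

*Proof.* We have $\eta_i\le e^{-C_2L_i}$. By Lemma 6, we can fix $C_2$ so that level $i$ rejects with probability at most $e^{-L_i}/20\le1/(20L_{i+1})$.

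*Space.* When $\gamma/r$ exceeds a large constant, we have $\gamma'/e\ge\max(e,\sqrt{\gamma/r})$ and $\mu_i\le\gamma'k'$. Then $B_i\mu_i\le2\gamma'k'$, so the sketch has $O(r\gamma'k)$ counters. A suitable $C_1$ makes this at most $m$.

*Cost.* The levels are independent. So a lookup reaches level $i\ge2$ with probability at most $20^{1-i}/L_i$. There it requests $O(\mu_i)=O(L_i)$ counters. Its expected cost is therefore
$$O(\mu_1)=O\Big(1+\frac{\log^{(r)}l}{\log(\gamma/r)}\Big).$$
By Markov's inequality, the cost bound holds with probability at least $0.95$. A lookup is rejected at every level with probability at most $1/(20l)$. So all $l$ lookups accept with probability at least $0.95$.

*Error.* Let $V_t$ be the interference of the filter $f_t$ accepted for $t$, or $0$ if none is accepted. At level $i$ we have $\rho\le C4^iv$. Lemma 6 gives
$$\mathbb EV_t\le C\sum_i20^{1-i}4^iv\le Cv.$$

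Condition on everything except the signs $\xi$ and the noise $N^\xi$. This fixes all filters and all decisions. Since $f_t(\theta_t)=1$, an accepted lookup has error
$$\xi_t\Big(\sum_{u\ne t,\ h(u)=h(t)}\xi_ux_uf_t(\theta_u)+\sum_jf_t(\omega_j)N_j^\xi\Big),$$
where all variables belong to its selected table.

Distinct monomials $\xi_t\xi_u$ and $\xi_tN_j^\xi$ are orthogonal, within and across tables. Each occurs in at most two lookups. So the total error of the accepted lookups has second moment at most $2\sum_{t\in Q}\mathbb EV_t\le Clv$. With probability at least $0.95$, it is at most $C\sqrt{lv}$ in absolute value.

Including the event of Lemma 3, all four events hold together with probability at least $0.8$. □

**Corollary 1.** *Let $l\le\sqrt k$, $r\le\log k$, $Cr^2k\le m\le k^2$ and $N\ge100kl$. Among term-wise $r$-round protocols on linear sketches with $m$ counters, the least cost of achieving the error of Theorem 3 on all real inputs is*
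$$\Theta\Big(l+\frac{l\,\log^{(r)}l}{\log(m/k)}\Big).$$

*Proof.* Since $\gamma\ge r^2$, both $\log(r\gamma)$ and $\log(\gamma/r)$ are $\Theta(\log\gamma)$. Also $rl(\log\gamma+\log l)=O(k)$. So the minimum in Theorem 1 is, up to a constant, its second term, which matches Theorem 3. □

**Remarks.** With $\Theta(k)$ counters, the optimal cost is $\Theta(l\log l)$ in one round and $\Theta(l\log\log l)$ in two. Read the other way, a constant cost per term needs space overhead $l^{\Omega(1)}$ in one round, but only $(\log l)^{\Omega(1)}$ in two. The constants in our construction are very large, so it settles the asymptotics and is not proposed for deployment. It protects the document and does not hide the query. The lower bound holds even when neither is protected.

## VI. Conclusion

We determined the cost of residual-error TF queries on linear sketches when each term is looked up separately, in the range of Corollary 1. No such protocol achieves one round, linear space and a constant number of counters per term for all documents. Each additional round replaces the overhead per term by its logarithm, and an $\epsilon$-DP sketch attains this trade-off. Two questions remain open: whether choosing the requests jointly from all query terms can do better, and what the trade-off is for documents of bounded length.

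## References

[1] Y. Wang, Y. Tong, D. Shi, and K. Xu, "An efficient approach for cross-silo federated learning to rank," in *ICDE*, 2021.

[2] M. Charikar, K. Chen, and M. Farach-Colton, "Finding frequent items in data streams," *Theor. Comput. Sci.*, vol. 312, no. 1, 2004.

[3] G. Cormode and S. Muthukrishnan, "Summarizing and mining skewed data streams," in *SDM*, 2005.

[4] G. T. Minton and E. Price, "Improved concentration bounds for Count-Sketch," in *SODA*, 2014.

[5] K. G. Larsen, R. Pagh, and J. Tětek, "CountSketches, feature hashing and the median of three," in *ICML*, 2021.

[6] J. Bulánek, R. Kumar, R. Meka, J. Nelson, and T. Sarlós, "A matrix factorization approach in turnstile streaming," arXiv:2607.28819, 2026.

[7] E. Price, "Efficient sketches for the set query problem," in *SODA*, 2011.

[8] E. Price and D. P. Woodruff, "Applications of the Shannon-Hartley theorem to data streams and sparse recovery," in *ISIT*, 2012.

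[9] R. Panigrahy, K. Talwar, and U. Wieder, "Lower bounds on near neighbor search via metric expansion," in *FOCS*, 2010.

[10] K. G. Larsen, J. Nelson, and H. L. Nguyen, "Time lower bounds for nonadaptive turnstile streaming algorithms," in *STOC*, 2015.

[11] M. Sağlam and G. Tardos, "On the communication complexity of sparse set disjointness and exists-equal problems," in *FOCS*, 2013.

[12] J. Brody, A. Chakrabarti, R. Kondapally, D. P. Woodruff, and G. Yaroslavtsev, "Certifying equality with limited interaction," *Algorithmica*, vol. 76, 2016.

[13] S. Khanna, A. Putterman, and M. Sudan, "Code sparsification and its applications," in *SODA*, 2024.

[14] R. Pagh and M. Thorup, "Improved utility analysis of private CountSketch," in *NeurIPS*, 2022.

[15] F. Zhao, D. Qiao, R. Redberg, D. Agrawal, A. El Abbadi, and Y.-X. Wang, "Differentially private linear sketches: Efficient implementations and applications," in *NeurIPS*, 2022.

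[16] M. Aumüller, C. J. Lebeda, and R. Pagh, "Differentially private sparse vectors with low error, optimal space, and fast access," in *CCS*, 2021.

[17] J. Capon, "High-resolution frequency-wavenumber spectrum analysis," *Proc. IEEE*, vol. 57, no. 8, 1969.

[18] Z. Harchaoui, A. Juditsky, A. Nemirovski, and D. Ostrovsky, "Adaptive recovery of signals by convex optimization," in *COLT*, 2015.

[19] V. Nakos and Z. Song, "Stronger L2/L2 compressed sensing; without iterating," in *STOC*, 2019.

[20] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *TCC*, 2006.

[21] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Struct. Algorithms*, vol. 30, no. 3, 2007.
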